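# The exact statistical query exponent of variable selection in varying coefficient partially nonlinear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression is a standard robust tool for variable selection. In the varying coefficient partially nonlinear model (VCPNLM), however, the check loss is not convex, and existing theory starts from an initial value close to the truth. We determine the cost of doing without one. The nonlinear part is a known continuous function $G$ of a fixed number of linear indices in $p$ covariates, and the varying coefficient part has $q=\lceil p^\gamma\rceil$ covariates. We assume bounded covariates, $\ell_1$-bounded coefficients, Lipschitz coefficient functions, bounds on the error density and a minimal signal. Among statistical query procedures, the worst-case exponent of $p$ in the cost of exact selection equals the least weighted degree of a polynomial that separates the two sides of the graph of $G$. A procedure with no initial value attains this exponent from $O(\log p)$ observations, also for dependent covariates. The lower bound holds for every design with independent and identically distributed entries ranging over $[-1,1]$. For the exponential link the degree is infinite: each fixed regularity constant admits a polynomial cost, but no exponent serves for all constants.

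**AMS 2000 subject classifications:** Primary 62G08, 68Q32; secondary 62F35, 62J02.

**Keywords and phrases:** Varying coefficient partially nonlinear model, Quantile regression, Variable selection, Statistical queries, Separating degree.

## 1. INTRODUCTION

The VCPNLM of Li and Mei [18] adds a nonlinear function of known form to a varying coefficient model. We study the case in which this function acts through $r$ linear indices:

$$Y=G(X^T\beta_1,\ldots,X^T\beta_r)+Z^T\alpha(U)+\varepsilon,\qquad P(\varepsilon\le 0\mid W)=\tau. \tag{1}$$

Here $W=(X,Z,U)$, $X\in R^p$, $Z=(1,Z_1,\ldots,Z_q)^T$, $U\in[0,1]$, and $r$ and $\tau\in(0,1)$ are fixed. Throughout, the link $G:[-1,1]^r\to R$ is known, continuous, and depends on each of its arguments. We write $m(W)=Y-\varepsilon$ for the conditional quantile. A covariate $X_j$ or $Z_j$ is *active* if it has a coefficient that is not identically zero. The goal is to find the set $S$ of active covariates.

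Yang, Lu, Tian, Lu and Yang [23] introduced quantile regression for the VCPNLM, with $G(t)=e^t$ in their examples, and proposed adaptive LASSO selection for problems with many covariates. Their theory keeps the dimensions fixed and requires a starting value that is almost root-$n$ consistent. They suggest least squares for this purpose, but the quantile restriction in (1) does not make least squares consistent. When $G$ is linear the check loss is convex, and selection is well understood [1, 16, 21, 22]. When $G$ is increasing and the term $Z^T\alpha(U)$ is absent, applying $G^{-1}$ to the response restores convexity. Neither argument covers the sum in (1).

This leaves open whether robust selection in a high-dimensional VCPNLM can be computed efficiently. We answer the question in the statistical query model of Kearns [17], which describes procedures that use the data through approximate expectations. We assume bounded covariates and coefficients, Lipschitz $\alpha$, bounds on the error density and a minimal signal, all governed by one constant $K$.

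The answer is an algebraic invariant of the link, its *separating degree* $d_\gamma(G)$. If $q=\lceil p^\gamma\rceil$, the degree is finite and $K$ is large enough, the optimal cost has exact order $p^{d_\gamma(G)}$. This gives $p+q$ for a linear link, $p^k+q$ for a polynomial of degree $k$, and $pq$ for a Michaelis–Menten curve. For exponential and logistic links the degree is infinite, and the exponent grows without bound as $K$ increases. For an increasing single-index link and fixed $q$, the cost is linear in $p$.

The lower bound rests on a fact that involves no model of computation. For the exponential link and any $k$, model (1) with independent covariates admits a bounded, smooth, heteroscedastic error under which $Y$ is exactly independent of every $k$ covariates. This happens although the conditional quantile increases in each active covariate. It cannot happen under a conditional mean restriction.

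The closest earlier results come from learning theory. Joshi, Misiakiewicz and Srebro [14] find the query exponent of support recovery for a given conditional law of the response under a product design. Related exponents for Gaussian index models appear in [3, 5, 7], and a query lower bound for contaminated linear regression appears in [6]. Dachman-Soled et al. [4] characterize agnostic learning of Boolean functions by polynomial approximation. Diakonikolas et al. [8] use sign-matching polynomials for halfspaces with Massart noise. To our knowledge, none of these determines the exponent of a model specified by one conditional quantile.

We borrow three ideas. The fitting step is a form of quantile multicalibration [15], which builds on [12]; see also [9, 10]. The duality between polynomial degree and vanishing low-order moments comes from the work above and from the theory of polynomial threshold functions [19, 20]. The passage from independence to a query bound follows [2, 14]. The new elements are the separating degree, the proof that it controls the fit under dependent designs, and the error laws that attain it.

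Section 2 gives the procedure and its properties, and Section 3 gives the matching lower bound. Section 4 contains examples and Section 5 concludes. The conditions and all proofs are in the Appendix.

## 2. A CALIBRATION-TYPE SELECTION PROCEDURE

### 2.1 Queries and the separating degree

Let $\mathcal P_K$ be the set of laws satisfying (1) and conditions (C1)–(C3) of the Appendix. These classes increase with $K$. They require neither independent covariates nor any moment of $\varepsilon$.

A *query* is a function $\phi(W,Y)$ with values in $[-1,1]$. An answer with *tolerance* $\delta$ is any number within $\delta$ of $E\phi$. A procedure may be randomized and may choose its queries adaptively. If it makes $N$ queries, its *cost* is $N/\delta^2$, since estimating one expectation takes about $\delta^{-2}$ evaluations.

A nonzero real polynomial $P(t,v)$, with $t\in R^r$ and $v\in R$, *separates* $G$ if

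$$\{v-G(t)\}P(t,v)\ge0\quad\text{on }[-1,1]^r\times R. \tag{2}$$

A monomial has *type* $(i,j)$ if it has total degree $i$ in $t$ and degree $j$ in $v$. For $\gamma>0$, let $\deg_\gamma P$ be the largest value of $i+\gamma j$ over the monomials of $P$. The separating degree is

$$d_\gamma(G)=\min\{\deg_\gamma P:\ P\text{ separates }G\},$$

with $d_\gamma(G)=\infty$ if no polynomial separates $G$.

### 2.2 Selection methodology

Put $M=\max|G|+K$. Fix a finite set $\mathcal I$ of types, a tolerance $\delta$, and a partition of $[0,1]$ into $J$ intervals of equal length.

Let $h(W)\in[-M,M]$ be a current fit. For $(i,j)\in\mathcal I$, multiply $i$ entries of $X$, $j$ entries of $(h/M,1,Z_1,\ldots,Z_q)$, and the indicator that $U$ lies in one of the intervals. Entries may repeat. We call each such product $\chi$ a *feature*. There are at most $J\sum_{(i,j)\in\mathcal I}p^i(q+2)^j$ features.

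**Step 1.** Start from $h=0$.

**Step 2.** Query $\{I(Y\le h)-\tau\}\chi$ for every feature $\chi$. If some answer exceeds $2\delta$ in absolute value, choose one such feature and let $\sigma$ be the sign of its answer. Replace $h$ by $h-\sigma\delta\chi/K$, truncated to $[-M,M]$, and repeat. Otherwise stop. Denote the final fit by $\hat h$, and the set of covariates $X_j,Z_j$ used in the updates by $\hat A$.

**Step 3.** For each $a\in\hat A$, repeat Steps 1–2 allowing only the covariates in $\hat A\setminus\{a\}$, and call the result $\hat h_a$. Query $|\hat h_a-\hat h|/(2M)$, and keep $a$ if the answer exceeds $5/(16KM)$. The retained covariates form $\hat S$.

Each run stops after at most $2KM/\delta^2$ updates (Lemma 2). With data, we impose this limit and split the sample into equal batches. Each round of queries is answered by averages over a fresh batch.

### 2.3 Theoretical properties

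**Theorem 2.1.** *Let $q=\lceil p^\gamma\rceil$, suppose that $d=d_\gamma(G)<\infty$, and take $\mathcal I=\{(i,j):i+\gamma j\le d\}$. For every $K$ there are $J,\delta,C$, depending only on $(G,\gamma,K)$, such that the following hold for every law in $\mathcal P_K$.*

(i) *The procedure makes at most $Cp^d$ queries of tolerance $\delta$ and returns $\hat S=S$.*

(ii) *With $n$ independent observations it uses at most $Cnp^d$ arithmetic operations, and $P(\hat S\ne S)\le Cp^de^{-n/C}$.*

The next result also covers links of infinite degree, with an exponent that depends on $K$.

**Theorem 2.2.** *Let $p,q\ge1$ be arbitrary. For every $K$ there are $k,\mathcal I,J,\delta,C$, depending only on $(G,K)$, for which both conclusions of Theorem 2.1 hold on $\mathcal P_K$ with $p^d$ replaced by*

(i) *$p^k+q$, for any $G$; for $G(t)=e^t$ one may take $k=O(\log K/\log\log K)$ as $K\to\infty$;*

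(ii) *$p+q^k$, if $r=1$ and $G$ is strictly increasing.*

**Remark 1.** For fixed $K$, selection is therefore consistent for every link when $\log(pq)=o(n)$. Any estimator refitted on $\hat S$ then equals its oracle version with probability tending to one. For the exponential link and fixed $q$, part (ii) achieves this in $O(np)$ operations with no initial value.

## 3. LOWER BOUNDS FOR VARIABLE SELECTION

Let $\pi$ be any law on $[-1,1]$ whose support contains both endpoints. Uniform, truncated normal and two-point laws are examples. In the *$\pi$-design*, all $X_j$ and $Z_j$ are independent with law $\pi$, and $U$ is uniform and independent of them.

Fix a finite number $d$ with $0<d\le d_\gamma(G)$. A set of $i$ covariates from $X$ and $j$ from $(Z_1,\ldots,Z_q)$ is *small* if $i+\gamma j<d$.

**Theorem 3.1.** *There are $s$ and $K$, depending only on $(G,\pi,\tau,\gamma,d)$, with the following property. For all $p\ge rs$ and $q\ge s$, the class $\mathcal P_K$ contains a law with the $\pi$-design and $(r+1)s$ active covariates such that*

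(i) *$\alpha$ is constant and $Y$ is bounded;*

(ii) *the conditional density of $\varepsilon$ is infinitely differentiable, and on a fixed neighborhood of zero it equals a positive constant that does not depend on $W$;*

(iii) *for every small set, $Y$ is independent of the vector formed by $U$ and the covariates in that set.*

By (ii), the error is homoscedastic near the quantile, which is the only region that enters the usual first-order asymptotics. By (iii), no submodel built on a small set improves on a constant fit in the population, whatever the loss. In particular, marginal quantile screening [11] has no signal once $d>\max(1,\gamma)$.

**Theorem 3.2.** *Let $q=\lceil p^\gamma\rceil$, and let $s,K$ be as in Theorem 3.1, with $p\ge rs$ and $q\ge s$. Consider a procedure that makes at most $N$ queries of tolerance $\delta$ and outputs at most $D$ entries of $X$. There are a law in $\mathcal P_K$ with the $\pi$-design, and valid answers to the queries, for which*

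$$P(\text{the output contains an active covariate})\le C\Big(\frac{N}{\delta^2p^{d}}+\frac Dp\Big).$$

*The constant $C$ depends only on $(G,\pi,\tau,\gamma,d)$.*

Let $\mathrm{Cost}_K(p)$ be the infimum of the costs of procedures that return $S$ with probability at least $1/2$, for every law in $\mathcal P_K$ and all valid answers. Combining Theorem 2.1 with Theorem 3.2 for $D=rs$ gives the main conclusion.

**Corollary 3.1.** *Let $q=\lceil p^\gamma\rceil$ and $p\to\infty$. If $d_\gamma(G)<\infty$, then for every sufficiently large fixed $K$,*

$$\mathrm{Cost}_K(p)\asymp p^{\,d_\gamma(G)}.$$

*If $d_\gamma(G)=\infty$, then for every $d$ there are $K$ and $c>0$ with $\mathrm{Cost}_K(p)\ge cp^d$ for large $p$. In that case the cost is superpolynomial along any sequence $K_p\to\infty$, however slow.*

**Remark 2.** The obstruction comes from the quantile restriction. Take the $\pi$-design, $r=1$, a strictly increasing $G$ and constant $\alpha$, but assume $E(\varepsilon\mid W)=0$. Then $\mathrm{cov}(Y,X_j)$ has the sign of the coefficient of $X_j$, and likewise for $Z_j$. So $p+q$ marginal covariances identify $S$, whatever the separating degree.

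## 4. EXAMPLES

**Example 1.** By continuity, a separating polynomial vanishes on the graph of $G$. This determines the entries of Table 1.

*Table 1. Separating degrees and optimal costs for large fixed $K$*

| Link $G$ | $d_\gamma(G)$ | Order of the cost |
|---|---|---|
| linear | $\max(1,\gamma)$ | $p+q$ |
| polynomial of degree $k$ | $\max(k,\gamma)$ | $p^k+q$ |
| $t/(2+t)$, $t_1/(2+t_2)$ | $1+\gamma$ | $pq$ |
| $t^{1/3}$ | $\max(1,3\gamma)$ | $p+q^3$ |
| $e^t$, logistic, $t_1e^{t_2}$, $\sqrt{1+t}$ | $\infty$ | exponent unbounded in $K$ |

Suppose that $G=G_1/G_2$ for coprime polynomials with $G_2>0$ on the cube. Then $G_2v-G_1$ separates $G$, and by Gauss's lemma it divides every polynomial that vanishes on the graph. Hence $d_\gamma(G)=\max(\deg G_1,\deg G_2+\gamma)$. The cube root is handled by $v^3-t$.

A transcendental link satisfies no polynomial equation, so its degree is infinite. The square root shows that an algebraic link can also have infinite degree. A separating polynomial would contain $v^2-t-1$ to an odd power. It would then change sign across $v=-\sqrt{1+t}$, contrary to (2).

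**Example 2.** Marginal screening can fail with only eight active covariates. Let them be independent uniform signs, and put

$$T=(X_1+X_2+X_3,\ Z_1+\cdots+Z_5),\qquad m(T)=e^{T_1}+1.5\,T_2.$$

The points $a_1=(3,-5)$ and $a_2=(-1,1)$ satisfy $m(a_i)>m(-a_i)$. Let $f_i$ be a density supported strictly between these two values. Let $f_0$ and $F_0$ be the standard normal density and distribution function. Let $f_3$ and $f_4$ be densities supported below and above the range of $m$.

The vector $(u_1,u_2)=E\{F_0(m)T\}$ has positive entries. With $\lambda_1=(u_1+u_2)/2$ and $\lambda_2=(5u_1+3u_2)/2$, we have $(u_1,u_2)+\lambda_1a_1+\lambda_2a_2=0$. For small $c>0$, give $Y$ the conditional density $\sum_{i=0}^4w_if_i$, where $w_0=c$,

$$w_i=c\lambda_i\frac{I(T=\pm a_i)}{P(T=a_i)}\ \ (i=1,2),\qquad w_3=\tau-cF_0(m)-c\sum_{i=1}^2\lambda_i\frac{I(T=a_i)}{P(T=a_i)},$$

and $w_4$ is the remaining weight. The conditional $\tau$-quantile is $m$. Every weight is uncorrelated with $T$, and hence, by symmetry, with each covariate. The covariates are binary, so $Y$ is independent of each of them.

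## 5. CONCLUSION

For continuous links of finitely many indices, under (C1)–(C3), the worst-case statistical query exponent of quantile variable selection is the separating degree of the link. For the exponential VCPNLM with both parts high-dimensional, logarithmically many observations determine the active set, yet no query procedure has an exponent that is uniform in the regularity constant.

Theorem 3.2 concerns statistical query procedures and not all algorithms. The errors in Theorem 3.1 depend on the covariates away from the quantile, and no hardness is claimed for independent errors. The constants $s$ and $K$ in that theorem come from compactness and may be very large. For the exponential link, the exact growth of the exponent with $K$ remains open.

## APPENDIX

For $K\ge1$, the class $\mathcal P_K$ is defined by the following conditions.

**(C1)** All $X_j$ and $Z_j$ lie in $[-1,1]$, and $\|\beta_l\|_1\le1$ for $l\le r$. Moreover, $\|\alpha(u)\|_1\le K$ and $\|\alpha(u)-\alpha(u')\|_1\le K|u-u'|$.

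**(C2)** Given $W$, the error has a density that is at most $K$ everywhere and at least $1/K$ on $[-1/K,1/K]$.

**(C3)** For each active covariate, $E|m(W)-h(W)|\ge1/K$ for every measurable $h$ that does not involve that covariate.

The bound on $\beta_l$ is a normalization, since $G$ can be rescaled. Condition (C3) is the minimal signal condition in a form suited to dependent covariates.

We need four lemmas. The first two serve the upper bounds. Put

$$\Delta(t,v)=v-G(t),\qquad \mathcal B=[-1,1]^r\times[-M-K,M+K],\qquad \theta=\frac1{48K^2}.$$

Call a polynomial $R$ a *certificate* if

$$\Delta R>2MK^2\Delta^2-\theta/K\quad\text{on }\mathcal B. \tag{3}$$

**Lemma 1.** *If $P$ separates $G$, there is a certificate $R$ with $\deg_\gamma R\le\deg_\gamma P$.*

**Proof.** A multiple of $P$ need not work, because $P$ may vanish off the graph. Choose $x_0\in[-1,1]^r\times R$ with $P(x_0)\ne0$, and expand

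$$P\{(1-\eta)x+\eta x_0\}=\sum_{j=0}^{j_0}\eta^jP_j(x).$$

Each nonzero $P_j$ has weighted degree at most $\deg_\gamma P$. Taking $\eta=1$ shows that the $P_j$ have no common zero. Define the compact sets $\mathcal C_j=\{x\in\mathcal B:P_0(x)=\cdots=P_{j-1}(x)=0\}$, so that $\mathcal C_0=\mathcal B$ and $\mathcal C_{j_0+1}=\emptyset$.

Let $x\in\mathcal C_j$ with $\Delta(x)\neq0$. For small $\eta>0$, the point $(1-\eta)x+\eta x_0$ lies in $[-1,1]^r\times R$ on the same side of the graph as $x$. Apply (2) there, divide by $\eta^j$ and let $\eta\to0$. This shows that $\Delta P_j\ge0$ on $\mathcal C_j$.

We construct $R_j$ satisfying (3) on $\mathcal C_j$ by downward induction, starting from $R_{j_0+1}=0$. The set of points of $\mathcal C_j$ at which $R_{j+1}$ violates (3) is compact. It misses $\mathcal C_{j+1}$, and it misses the graph, where (3) is automatic. Hence $\Delta P_j$ has a positive lower bound on this set. Since $\Delta P_j\ge0$ on the rest of $\mathcal C_j$, the polynomial $R_j=R_{j+1}+\lambda P_j$ works for large $\lambda$. Take $R=R_0$. ∎

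**Lemma 2.** *Suppose that a certificate $R$ has all its types in $\mathcal I$. There are $J$ and $\delta\le1/(20KM)$, depending only on $(R,M,K)$, such that the following holds on $\mathcal P_K$. Steps 1–2, run on any set of covariates, stop after at most $N_0=2KM/\delta^2$ updates. If this set contains $S$, the output satisfies $E|h-m|\le1/(4K)$.*

**Proof.** Let $F(\cdot\mid W)$ be the conditional distribution function of $Y$, and define the excess check loss

$$\mathcal L(h)=E\int_{m}^{h}\{F(y\mid W)-\tau\}\,dy.$$

Then $\mathcal L\ge0$ and $\mathcal L(0)\le M$. Write $e(W)=F(h\mid W)-\tau$. The query for a feature $\chi$ has expectation $E(e\chi)$, so at an update $\sigma E(e\chi)>\delta$. By (C2) and $|\chi|\le1$,

$$\mathcal L(h-\sigma\delta\chi/K)\le\mathcal L(h)-\frac{\delta^2}K+\frac K2\Big(\frac\delta K\Big)^2=\mathcal L(h)-\frac{\delta^2}{2K}.$$

Truncation moves the fit toward $m\in[-M,M]$ and cannot increase $\mathcal L$. This bounds the number of updates. At termination, $|E(e\chi)|\le3\delta$ for all allowed features.

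Put $t=(X^T\beta_1,\ldots,X^T\beta_r)$ and $v=h-Z^T\alpha(U)$. Then $(t,v)\in\mathcal B$ and $\Delta(t,v)=h-m$. Since $|h-m|\le2M$, condition (C2) gives $e=\bar f\Delta$ with $1/(2MK^2)\le\bar f\le K$. Multiplying (3) by $\bar f$ yields

$$E(h-m)^2\le\theta+E\{eR(t,v)\}. \tag{4}$$

Replace $\alpha$ on each interval by its value at the left endpoint, and let $\bar v$ be the resulting $v$. Then $|v-\bar v|\le K/J$. Choose $J$ so that $|R(t,v)-R(t,\bar v)|\le\theta$.

Let $B_R$ be the sum of the absolute coefficients of $R$, with a monomial of type $(i,j)$ weighted by $(M+K)^j$. By (C1), $R(t,\bar v)$ is a linear combination of features with total absolute coefficient at most $JB_R$. These features use no inactive entry of $X$ or $Z$, so they are allowed. Take $\delta=\min\{\theta/(3JB_R),1/(20KM)\}$. Then (4) gives $E(h-m)^2\le3\theta=(4K)^{-2}$. ∎

The other two lemmas serve the lower bound. Let $\mu\in(-1,1)$ be the mean of $\pi$, and put $G_\mu=G(\mu,\ldots,\mu)$. For $L>0$ define

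$$\bar m(t,z)=G(t)-G_\mu+L(z-\mu),\qquad (t,z)\in[-1,1]^{r+1}.$$

Let $\mathcal V$ be the finite-dimensional span of the monomials of type $(i,j)$ with $i+\gamma j<d$. Distances are in the maximum norm.

**Lemma 3.** *There are $L>0$, $\rho,\eta\in(0,1)$, finitely many points $\xi_i\in[-1,1]^{r+1}$ and signs $\sigma_i$ such that:*

(i) *$\sigma_i\bar m\ge4\rho$ within distance $3\eta$ of $\xi_i$, and $|\bar m|\le\rho$ within distance $3\eta$ of $(\mu,\ldots,\mu)$;*

(ii) *if each $\xi_i'$ is within $\eta$ of $\xi_i$, every linear functional on $\mathcal V$ has the form $P\mapsto\sum_ic_i\sigma_iP(\xi_i')$ with all $c_i\ge0$.*

**Proof.** Let $P$ lie on the unit sphere of $\mathcal V$. Since $d\le d_\gamma(G)$, the polynomial $-P$ does not separate $G$. Hence $\{G(t)-v\}P(t,v)<0$ at some point of $[-1,1]^r\times R$. By compactness, finitely many such points serve for the whole sphere.

Substitute $v=G_\mu-L(z-\mu)$. This maps $\mathcal V$ onto itself and turns $G(t)-v$ into $\bar m(t,z)$. For large $L$, the chosen points become points $\xi_i$ of $[-1,1]^{r+1}$. Let $\sigma_i$ be the sign of $\bar m(\xi_i)$.

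The function $\min_i\sigma_iP(\xi_i)$ is continuous and negative on the unit sphere. It therefore stays negative when the points move by a sufficiently small $\eta$. So the convex cone generated by the functionals $P\mapsto\sigma_iP(\xi_i')$ lies in no closed half-space, and it is the whole dual space. This proves (ii). Part (i) follows from continuity, on choosing $\rho<\min_i|\bar m(\xi_i)|/4$ and decreasing $\eta$. ∎

Now let $\Omega=[-1,1]^{(r+1)s}$, with $r$ blocks of $s$ coordinates of $X$ and one block of $s$ coordinates of $Z$. Let $\Pi$ be the product law with marginals $\pi$. We regard $\bar m$ as a function on $\Omega$ by evaluating it at the vector of block averages.

For finite signed measures, write $\nu\sim\nu'$ if their marginals agree on every small set of coordinates, including the empty set. Subsets of small sets are small. Hence this relation is preserved by taking products with a common measure on other coordinates. Call a bounded function $w$ *neutral* if $w\Pi\sim c\Pi$ for some constant $c$. Equivalently, $E(w\mid\omega_A)=Ew$ for every small $A$. Neutral functions form a vector space containing the constants.

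**Lemma 4.** *For all large $s$ and every bounded measurable $u$ on $\Omega$:*

(i) *there are bounded $a,b\ge0$, vanishing outside $\{\bar m\ge4\rho\}$ and $\{\bar m\le-4\rho\}$ respectively, such that $u+a-b$ is neutral;*

(ii) *there is a bounded $u'\ge0$, vanishing outside $\{|\bar m|\le\rho\}$, such that $u+u'$ is neutral.*

**Proof.** Let the integer $k\ge1$ bound the size of small sets. Take $s>k$ with $2k/s\le\eta$. Then changing or deleting the coordinates in a small set moves each block average by at most $\eta$. All measures below have bounded densities with respect to products of $\pi$.

We first give an expansion. Let $\nu=-u\Pi$, with marginals $\nu_B$. For any probability $\pi'$ with bounded density with respect to $\pi$, define a measure on the coordinates in $A$ by

$$\lambda_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\nu_B\otimes(\pi')^{A\setminus B}.$$

Möbius inversion gives $\nu=\sum_A\lambda_A\otimes(\pi')^{A^c}$. Integrating $\lambda_A$ over any one of its coordinates gives zero. The term indexed by $A$ therefore has zero marginal on every set that does not contain $A$. Hence

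$$-u\Pi\sim\sum_{A\text{ small}}\lambda_A\otimes(\pi')^{A^c}. \tag{5}$$

*Part (i).* Let $\pi_+$ and $\pi_-$ be $\pi$ conditioned on $[1-\eta,1]$ and $[-1,-1+\eta]$. Use (5) with $\pi'=(\pi_++\pi_-)/2$.

Fix a small $A$. Under $(\pi')^{A^c}$ the signs of the coordinates are independent and uniform. Let $\zeta$ be the vector of block averages of these signs, and let $\kappa_\zeta$ be the conditional law of the coordinates given $\zeta$. For a small $B\subseteq A^c$, the marginal of $\kappa_\zeta$ on $B$ is

$$\sum_{e\in\{+,-\}^B}P_e(\zeta)\bigotimes_{j\in B}\pi_{e_j}.$$

Here $P_e(\zeta)$ is the probability of the sign pattern $e$ under sampling without replacement within blocks. Each block contributes a polynomial in its own average, of degree at most the number of its coordinates in $B$. Thus $P_e\in\mathcal V$.

For large $s$, there are attainable values $\xi_i'$ of $\zeta$ within $\eta$ of $\xi_i$. Apply Lemma 3(ii) to the two functionals $P\mapsto\pm EP(\zeta)$. This gives $c_i^\pm\ge0$ such that

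$$\psi_A^\pm:=\sum_ic_i^\pm\sigma_i\kappa_{\xi_i'}\sim\pm(\pi')^{A^c}.$$

With the Jordan decomposition $\lambda_A=\lambda_A^+-\lambda_A^-$, relation (5) becomes

$$-u\Pi\sim\sum_{A\text{ small}}\big(\lambda_A^+\otimes\psi_A^++\lambda_A^-\otimes\psi_A^-\big).$$

Under $\kappa_{\xi_i'}$, whatever the coordinates in $A$, the full vector of block averages is within $3\eta$ of $\xi_i$. So $\sigma_i\bar m\ge4\rho$ there. Collect the terms with $\sigma_i=1$ into $a\Pi$ and those with $\sigma_i=-1$ into $-b\Pi$. Then $(u+a-b)\Pi\sim0$.

*Part (ii).* We construct a probability $\psi\sim\Pi$ under which every block average is within $\eta$ of $\mu$. Take a prime $\ell\in[s,2s]$. Cutting the quantile function of $\pi$ into $\ell$ equal parts gives $\pi=\ell^{-1}\sum_{i=0}^{\ell-1}\pi_i$. Here $\pi_i$ is a probability on $[x_i,x_{i+1}]$, and $-1=x_0\le\cdots\le x_\ell=1$. For uniform $i$, both $Ex_i$ and $Ex_{i+1}$ are within $2/\ell$ of $\mu$.

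Call a word $(i_1,\ldots,i_s)\in\mathbb F_\ell^s$ balanced if the averages of $x_{i_j}$ and of $x_{i_j+1}$ are both within $\eta$ of $\mu$. By Hoeffding's inequality, for large $s$ a uniform word is unbalanced with probability at most $2e^{-s\eta^2/8}$. There are $\ell^k\le(2s)^k$ polynomials $g$ over $\mathbb F_\ell$ of degree less than $k$. A union bound therefore gives, for large $s$, a shift $\vartheta\in\mathbb F_\ell^s$ such that all the words $(g(j)+\vartheta_j)_{j\le s}$ are balanced. On one block, take the measure

$$\ell^{-k}\sum_g\bigotimes_{j=1}^s\pi_{g(j)+\vartheta_j}.$$

The values of a uniformly random $g$ at $k$ distinct points are independent and uniform, as in [13]. So any $k$ coordinates are independent with law $\pi$. The product of these measures over the blocks is the required $\psi$.

Now use (5) with $\pi'=\pi$. Choose a constant $c$ such that $\lambda_A+c\pi^A\ge0$ for every small $A$, and define

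$$u'\Pi=\sum_{A\text{ small}}(\lambda_A+c\pi^A)\otimes\psi_{A^c}.$$

Since $\psi_{A^c}\sim\pi^{A^c}$, the function $u+u'$ is neutral. This measure is carried by points whose block averages are within $2\eta$ of $\mu$, where $|\bar m|\le\rho$. ∎

**Proof of Theorem 2.1.** Lemma 1 gives a certificate with types in $\mathcal I$. Choose $J$ and $\delta$ by Lemma 2. Then $E|\hat h-m|\le1/(4K)$. The fit $\hat h$ involves only $U$ and the covariates in $\hat A$, so (C3) implies $\hat A\supseteq S$. Also $|\hat A|\le N_0\max_{\mathcal I}(i+j)$.

If $a\in\hat A$ is inactive, Lemma 2 applies to $\hat h_a$, and $E|\hat h_a-\hat h|\le1/(2K)$. If $a$ is active, (C3) gives $E|\hat h_a-\hat h|\ge3/(4K)$. The expectation queried in Step 3 is therefore at most $4/(16KM)$ in the first case and at least $6/(16KM)$ in the second. Since $\delta<1/(16KM)$, we obtain $\hat S=S$.

The number of rounds is bounded, and each has $O(p^d)$ queries. This proves (i).

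For (ii), each round uses a batch of size of order $n$ that is independent of the queries of that round. By Hoeffding's inequality and a union bound, all answers are valid except with probability $Cp^de^{-n/C}$. Evaluating a fit or a feature at one observation takes a bounded number of operations. ∎

**Proof of Theorem 2.2.** By the preceding proof, it suffices to find certificates of suitable types.

For (i), choose a polynomial $H$ with $2MK^2\max|H-G|^2<\theta/K$, and let $R=4MK^2\{v-H(t)\}$. Since $2\Delta\{\Delta+(G-H)\}\ge\Delta^2-(G-H)^2$, inequality (3) holds. The types are $(0,1)$ and $(i,0)$ with $i\le k=\deg H$. For $e^t$, the required accuracy is a fixed negative power of $K$ up to a constant, and the Taylor polynomial of degree $k$ has error at most $e/(k+1)!$. This gives the stated order of $k$.

For (ii), extend $G^{-1}$ to a continuous strictly increasing function $\Gamma$ on $R$. Then $\Delta\cdot\{\Gamma(v)-t\}>0$ off the graph. The right side of (3) is negative near the graph. By compactness, $\lambda\{\Gamma(v)-t\}$ satisfies (3) for large $\lambda$. The inequality is strict, so it survives replacing $\Gamma$ by a sufficiently close polynomial, of degree $k$ say. The types are then $(1,0)$ and $(0,j)$ with $j\le k$. ∎

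**Proof of Theorem 3.1.** Let $\beta_l$ equal $1/s$ on the $l$-th block of $X$, and let $\alpha$ equal $L/s$ on the block of $Z$. All other coefficients are zero. Then $m=\bar m+G_\mu+L\mu$. We construct $\bar Y=Y-G_\mu-L\mu$.

Put $M_0=\max|\bar m|+1$. Choose smooth, compactly supported densities as follows:

- $f_0$ is a positive constant on $[-M_0,M_0]$;
- $f_1$ is supported in $(2\rho,3\rho)$, and $f_2$ in $(-3\rho,-2\rho)$;
- $f_3$ is supported below $-M_0$, and $f_4$ above $M_0$.

Let $F_0$ be the distribution function of $f_0$, and put $u=F_0(\bar m)$. Lemma 4(i) gives $a$ and $b$. Lemma 4(ii), applied to $a$ and to $b$, gives $a'$ and $b'$. Define

$$w_0=c,\quad w_1=c(a+a'),\quad w_2=c(b+b'),\quad w_3=\tau-c(u+a+b'),\quad w_4=1-\sum_{i=0}^3w_i.$$

For small $c>0$ all weights are nonnegative. Give $\bar Y$ the conditional density $\sum_iw_if_i$.

The support of $f_1$ lies below $\bar m$ where $a>0$, and above $\bar m$ where $a'>0$. The support of $f_2$ lies above $\bar m$ where $b>0$, and below $\bar m$ where $b'>0$. Therefore

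$$P(\bar Y\le\bar m\mid W)=cu+ca+cb'+w_3=\tau,$$

and (1) holds. Within distance $\rho$ of $\bar m$, only the term $cf_0$ contributes to the density. This proves (i) and (ii).

The weights $w_0,w_1,w_2$ are neutral by construction. The identity $u+a+b'=(u+a-b)+(b+b')$ shows that $w_3$ is neutral, and hence so is $w_4$. Given $U$ and any small set of covariates, $\bar Y$ therefore has the fixed density $\sum_i(Ew_i)f_i$. This proves (iii).

Conditions (C1) and (C2) hold for a large $K$ that does not depend on $p$ or $q$. For (C3), let $W'$ be $W$ with one active covariate resampled independently. If $h$ does not involve that covariate, then

$$E|m-h|\ge\tfrac12E|m(W)-m(W')|.$$

The right side does not depend on $p$ or $q$. Suppose that it were zero. By symmetry it would be zero for every member of the block, so resampling the whole block would leave $m$ unchanged almost surely. The support of the block averages contains the grid $\{-1,-1+2/s,\ldots,1\}^{r+1}$. By continuity, $\bar m$ would not depend on one of its arguments on this grid. This is impossible for large $s$, because $\bar m$ is continuous and depends on each argument. So (C3) holds after enlarging $K$. ∎

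**Proof of Theorem 3.2.** Take the law just constructed, and place its active coordinates uniformly at random among the entries of $X$ and of $(Z_1,\ldots,Z_q)$. Write $\iota$ for the placement and $S_\iota$ for the active set. Let $Q$ be the law with the same marginals of $W$ and $Y$ under which they are independent. It does not depend on $\iota$. The likelihood ratio with respect to $Q$ is

$$\Lambda_\iota=\frac{\sum_iw_if_i(\bar Y)}{\sum_i(Ew_i)f_i(\bar Y)}\le C_0:=\max\{1/Ew_i:Ew_i>0\}.$$

For a query $\phi$ and fixed values of $(U,Y)$, let $\phi=\sum_A\phi_A$ be its Hoeffding decomposition in the independent covariates. The components are orthogonal in $L^2(Q)$, and $\sum_A\|\phi_A\|^2\le1$. By Theorem 3.1(iii), the components of $\Lambda_\iota-1$ vanish unless $A\subseteq S_\iota$ and $A$ is not small. The Cauchy–Schwarz inequality gives

$$|E_\iota\phi-E_Q\phi|^2\le C_0^2\sum_{A\subseteq S_\iota,\ A\text{ not small}}\|\phi_A\|^2.$$

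Let $A$ consist of $i$ entries of $X$ and $j$ entries of $Z$, with $i+\gamma j\ge d$. The probability that $A\subseteq S_\iota$ is zero unless $i\le rs$ and $j\le s$. Otherwise it is at most $(rs/p)^i(s/q)^j\le C_1p^{-d}$. By Markov's inequality, over the random placement,

$$P(|E_\iota\phi-E_Q\phi|>\delta)\le C_0^2C_1\delta^{-2}p^{-d}. \tag{6}$$

Answer each query by $E_Q\phi$ when this is valid, and by $E_\iota\phi$ otherwise. Fix the internal randomness of the procedure, and consider the run in which every answer is $E_Q\phi$. Its queries and output do not depend on $\iota$. By (6), it coincides with the actual run except with probability $C_0^2C_1N\delta^{-2}p^{-d}$. Its output meets $S_\iota$ with probability at most $rsD/p$. Averaging over the internal randomness gives the asserted bound on average over $\iota$, and hence for at least one placement. ∎
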